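# On the Limits of Soft Margin Algorithms: a Cubic Sample Threshold under Planted CSP Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor and Cristianini bounded the error of a linear classifier by a norm of its slack variables, a quantity that can be minimised in polynomial time. We ask whether any efficient algorithm can extract more from the margin distribution. Let $\rho$ be the ratio of the radius of the data to the target margin, and fix a bounded margin distribution, up to an arbitrarily small perturbation. Assuming that noisy planted constraint satisfaction problems (CSPs) are hard, we determine exactly the least error that a polynomial time learner can guarantee from $\rho^s$ examples as $\rho\to\infty$, for $2<s<3$ and for $3<s<4$. In the first range it is half the optimised mean slack, so the 1-norm soft margin algorithm with a random threshold cannot be improved. In the second it is half the mean slack of the best odd cubic polynomial of the margin, which is strictly smaller unless a certain third moment vanishes. The upper bound needs no hardness assumption. For arbitrary input distributions and bounded margins, a semidefinite programme competes with odd polynomials of degree $k\ge3$ using $\tilde O(\rho^k)$ examples, where the polynomial kernel bound requires $\rho^{2k}$.

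**Keywords**

Margin distribution, soft margin, support vector machines, computational sample complexity, planted constraint satisfaction, semidefinite programming

## I. Introduction

Consider data in a ball of radius $R$ and a linear classifier with target margin $\gamma$, and put $\rho=R/\gamma$. Shawe-Taylor and Cristianini [21] showed that, up to logarithmic factors, the error is at most $\rho^2/m$ plus the mean, or the mean square, of the normalised slack variables on $m$ examples. Both expressions are convex in the weight vector. They therefore give guarantees that an efficient algorithm can meet, although minimising the training error is NP-hard.

Convexity has a price. A small proportion of examples far on the wrong side of the boundary can make both bounds vacuous. Other functions of the margin distribution avoid this, and are statistically valid with about $\rho^2$ examples. Our question is whether any of them can be attained efficiently, and if so, from how many examples.

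Several partial answers are known. Ben-David *et al.* [4] showed that the hinge loss is essentially the best convex loss, and Daniely, Linial and Shalev-Shwartz [10] proved a nearly tight lower bound for kernel methods. Daniely [8] showed, under a random XOR assumption, that no efficient learner approximates the proportion of margin errors within a constant factor. These results take the worst case over the rest of the margin distribution. The work closest to our lower bound is [9], which shows under assumptions on random formulae that efficient learners of halfspaces over 3-sparse vectors need more examples than inefficient ones.

We give an exact answer for each bounded margin distribution, assuming the hardness of noisy planted CSPs. With $\rho^s$ examples and $2<s<3$, no polynomial time learner guarantees a smaller error than the 1-norm soft margin algorithm. The learner may output any kind of classifier. The exponent 3 is sharp: above it we give a better algorithm, which is itself exactly optimal for $3<s<4$.

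The lower bound combines the hardness associated with pairwise independence [2], [12], [16] with moment matching along a hidden direction, an idea used for Gaussian data in [11].

The main technical contribution is the algorithm. Polynomial kernels can already improve on the hinge loss [5], but their bound for degree $k$ requires $\rho^{2k}$ examples. The square root of this number was known to suffice in special settings: uniformly sampled tensor entries [3], arbitrary sparse Boolean constraints [1], [13], and Gaussian inputs [7]. We obtain it for arbitrary inputs in an inner product space, when the margins are bounded. From Barak and Moitra [3] we take the plan of bounding the Rademacher complexity of a sum of squares relaxation. The Cauchy–Schwarz step for odd degree comes from the refutation literature [6], and the exchange of time for examples from [14], [19], [23].

Section II states the results informally and Section III gives the definitions. The hard distributions are built in Section IV and applied in Section V. Section VI develops the algorithm, and Section VII brings the two sides together.

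## II. Summary of Results

Let $Z$ be the margin of a random example in units of $\gamma$, and let $\mu$ be its distribution. The normalised slack is $(1-Z)_+$. For odd $k$ put

$$H_k(\mu)=\inf_q\ \mathbb E\,(1-q(Z))_+,$$

where $q$ ranges over odd polynomials of degree at most $k$. Thus $H_1$ is the mean slack once the scale and sign of the weight vector have been optimised.

Our main result (Theorem VII.1) gives the least error that a polynomial time learner can guarantee from $\rho^s$ examples, when the margin distribution is close to a given bounded $\mu$.

| Exponent | Least error | Attained by |
|---|---|---|
| $s<2$ | $1/2$ | guessing |
| $2<s<3$ | $H_1(\mu)/2$ | the 1-norm soft margin with a random threshold |
| $3<s<4$ | $H_3(\mu)/2$ | the programme of Section VI |

The lower bounds in the last two rows assume planted CSP hardness. Everything else in the table is unconditional.

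For example, suppose that 99% of the examples have margin $1$ and the rest have margin $-99$. Then $H_1=1$ and $H_3=0$. Under the hardness assumption, $\rho^{2.99}$ examples do not allow a polynomial time learner to improve on guessing, whereas $\rho^{3.01}$ examples allow arbitrarily small error.

If $|Z|\le T$, the algorithm achieves (Theorem VI.6)

$$\text{error}\le \frac12\,\mathbb E\,(1-q(Z))_+ +\tilde O\left(\sqrt{\frac{(T\rho)^k}{m}}\right)$$

for any fixed odd polynomial $q$ of degree $k\ge3$. Under the hardness of noisy XOR, the exponent of $\rho$ is optimal for every such $k$ (Theorem V.2).

Below the threshold, error arbitrarily close to $H_3(\mu)/2$ can still be reached in time roughly $\exp(\rho^6/m^2)$. Under the subexponential form of the assumption, any constant improvement on $H_1(\mu)/2$ takes roughly this long (Theorem VII.2).

Finally, under planted CSP hardness, a continuous loss $\ell$ gives an efficiently attainable error bound for $2<s<3$ if and only if $\ell(z)\ge\frac12(1-az)_+$ for some $a$ (Corollary VII.3). There is no restriction on the growth of $\ell$, so this covers refinements of the 2-norm bound as well as the 1-norm bound.

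## III. Background Results

We scale the inputs to lie in the unit ball of $\mathbb R^d$, and absorb $R/\gamma$ into the weight vector.

**Definition III.1:** Let $P$ be a distribution of examples $(x,y)$ with $\|x\|\le1$ and $y\in\{-1,1\}$. The *margin distribution* of $w$ is the law of $Z=y\langle w,x\rangle$. A *learner* receives $\rho$, independent examples from $P$ and a fresh test input, and predicts the test label. Its *error* is the probability of a wrong prediction, over the examples and its own random choices. It is *efficient* if it runs in time polynomial in $\rho$ and $d$.

Any algorithm that outputs an efficiently computable classifier is a learner in this sense. We specify margin distributions up to a perturbation, and allow the learner to choose how the perturbation is measured.

**Definition III.2:** A *gauge* is a continuous function $\Phi:\mathbb R^2\to[0,\infty)$ with $\Phi(z,z)=0$ for all $z$. A law $\mu'$ is *$\Phi$-close* to $\mu$ if some coupling of $Z\sim\mu'$ and $Z'\sim\mu$ has $\mathbb E\,\Phi(Z,Z')\le1$. Let $\mathcal P(\mu,\Phi,\rho)$ be the set of distributions, in any dimension, for which some $w$ with $\|w\|\le\rho$ has margin distribution $\Phi$-close to $\mu$.

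We write $e_s(\mu)$ for the infimum of the numbers $e$ with the following property. For some gauge $\Phi$, an efficient learner using at most $\rho^s$ examples has error at most $e$ throughout $\mathcal P(\mu,\Phi,\rho)$, for all sufficiently large $\rho$.

A gauge may be multiplied by any constant and may grow at any rate. Closeness can therefore be made to control any finite set of moments, and the tails, as tightly as desired. From now on $\mu$ is supported in $[-T_0,T_0]$, where $T_0\ge1$.

The quantities $H_k$ have a dual description. For $k=1$ it is the buffered probability that Norton *et al.* [17] associated with the soft margin.

**Lemma III.3:** $H_k(\mu)$ is the largest mass of a measure $0\le\nu\le\mu$ whose odd moments of order at most $k$ vanish. For $k=1$ the maximiser is unique, and $H_3(\mu)<H_1(\mu)$ if and only if its third moment is non-zero.

*Proof:* We have $H_k(\mu)=\inf_q\max_g\int g(1-q)\,d\mu$, where $g$ ranges over measurable functions with values in $[0,1]$. This set is convex and weak-* compact, so the minimax theorem lets us exchange the two operations. The infimum over $q$ is $-\infty$ unless the stated moments of $\nu=g\mu$ vanish, and it is then the mass of $\nu$.

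For uniqueness, assume by symmetry that $\mu$ has non-negative mean, and put $h=H_1(\mu)$. Among measures $\nu\le\mu$ of mass $h$, the lower tail of $\mu$ is the unique minimiser of the first moment. If a maximiser differed from this tail, the tail would have negative first moment. By continuity a longer tail would then have first moment zero, a contradiction. The last assertion follows. ∎

We next state the hardness assumption. A distribution $Q$ on $\{-1,1\}^\kappa$ is *$t$-wise uniform* if any $t$ of its coordinates are uniformly distributed.

**Definition III.4:** A *clause* on $n$ variables consists of distinct indices $i_1,\dots,i_\kappa\in\{1,\dots,n\}$ and signs $\zeta_1,\dots,\zeta_\kappa$. In a *uniform clause* both are chosen uniformly. In a *planted clause* for $Q$ and $\omega\in\{-1,1\}^n$, the indices are uniform and $\zeta_j=b_j\omega_{i_j}$, where $b\sim Q$ is drawn independently.

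**Hypothesis III.5:** Let $t\ge2$, let $Q$ be $t$-wise uniform with full support, and let $a<(t+1)/2$. No randomised polynomial time algorithm distinguishes, with advantage bounded away from zero, between $n^a$ independent uniform clauses and $n^a$ independent planted clauses for $Q$ and a common, uniformly random $\omega$.

The *strong form* asserts in addition that, when $t=2$ and $1<a<3/2$, time $\exp(n^\delta)$ does not suffice for any $0<\delta<3-2a$. The *XOR case* is the hypothesis for those $Q$ under which $\prod_jb_j=1$ with probability $1-\eta\in(0,1)$ and $b$ is otherwise uniform. In that case $t=\kappa-1$.

The hypothesis is supported by lower bounds for statistical algorithms [12] and for sum of squares refutation [16]. The full support condition supplies noise, which excludes Gaussian elimination.

## IV. Constructing the Hard Distributions

We turn clauses into examples so that the hidden assignment determines the weight vector. The main task is to prescribe the resulting margin distribution.

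**Definition IV.1:** An *encoding of order $D$* of a law $\nu$ from $Q$ consists, for each $n$, of a polynomial time map $C\mapsto c(C)$ from clauses to a Euclidean unit ball, together with vectors $w_\omega$ of norm $O(n^{D/2})$, such that:

1. negating all the signs of $C$ negates $c(C)$;
2. $\langle w_\omega,c(C)\rangle$ has law $\nu$ when $C$ is planted for $Q$ and $\omega$.

Fix an encoding, a dyadic rational $h\in(0,1]$, and a finitely supported law $\pi$ on $[-T_0,T_0]$ with dyadic atoms and weights. Generate an example as follows. With probability $h$, take a fresh clause $C$ and a uniform label $y$, and put $x=(y\,c(C),0)$. Otherwise draw $z\sim\pi$, and put $x=(0,z/T_0)$ and $y=1$.

Call the resulting distribution $P_\omega$ when the clauses are planted, and $P_0$ when they are uniform. Under $P_\omega$, the vector $(w_\omega,T_0)$ has margin distribution $h\nu+(1-h)\pi$. We take $\rho=\Theta(n^{D/2})$ to be an upper bound on its norm.

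**Lemma IV.2:** Every classifier has error at least $h/2$ on $P_0$. Suppose that Hypothesis III.5 holds for $Q$ and $t$, that $sD<t+1$, and that $\epsilon>0$. Then no efficient learner using $\rho^s$ examples has error at most $h/2-\epsilon$ on every $P_\omega$ for all large $n$.

*Proof:* For a uniform clause, $c(C)$ and $-c(C)$ have the same law. Hence, on a part of $P_0$ of probability $h$, the label is independent of the input. This proves the first claim.

Given clauses of unknown type, generate a training set and one test example, run the learner, and report whether it errs. A learner with the stated error makes the probabilities of this event differ by at least $\epsilon$ in the two cases. The test runs in polynomial time and uses $O(n^{sD/2})$ clauses, contrary to the hypothesis. ∎

Pairwise uniformity fixes only the mean and variance of a sum of signs. The variance can be absorbed into the scale of the weight vector, and this leaves great freedom.

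**Lemma IV.3:** Let $t\in\{2,3\}$, and let $\nu$ be a probability law of bounded support whose odd moments of order at most $t$ vanish. For every gauge $\Phi$, some law $\Phi$-close to $\nu$ has an encoding of order 1 from a $t$-wise uniform distribution with full support.

*Proof:* Let $\tau^2$ be the variance of $\nu$. Put

$$c(C)=\kappa^{-1/2}\sum_j\zeta_j\mathbf e_{i_j},\qquad w_\omega=\tau\omega,$$

where the $\mathbf e_i$ are the coordinate vectors. For a planted clause, $\langle w_\omega,c(C)\rangle=\tau S$, where $S=\kappa^{-1/2}\sum_jb_j$. If $\tau=0$, take $Q$ uniform. Otherwise, after rescaling $\nu$ and $\Phi$, we may assume $\tau=1$.

Each law on the set $\Lambda_\kappa$ of possible values of $S$ comes from a permutation invariant $Q$. With $r_i=\mathbb E\,b_1\cdots b_i$ we have

$$\mathbb ES=\sqrt\kappa\,r_1,\qquad \mathbb ES^2=1+(\kappa-1)r_2,\qquad \mathbb ES^3=\frac{(3\kappa-2)r_1+(\kappa-1)(\kappa-2)r_3}{\sqrt\kappa}.$$

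So $Q$ is $t$-wise uniform exactly when the first $t$ moments of $S$ agree with the sequence $0,1,0$.

Let $\lambda$ give mass $1/10$ to each of $\pm2$ and mass $2/5$ to each of $\pm1/2$. Its first three moments are $0,1,0$. Fix a small $\eta>0$, and let $\nu_\kappa$ be the image of $\nu$ under rounding to the nearest point of $\Lambda_\kappa$. On the four points of $\Lambda_\kappa$ nearest to the atoms of $\lambda$, choose a signed measure $\lambda_\kappa$ such that

$$(1-\eta)\nu_\kappa+\eta\lambda_\kappa\qquad\text{and}\qquad(1-\eta)\nu+\eta\lambda$$

have the same moments of orders $0,1,2,3$. This is a Vandermonde system. As $\kappa\to\infty$ its solution converges to the weights of $\lambda$, so $\lambda_\kappa$ is a probability law for large $\kappa$. The first mixture then defines a $t$-wise uniform $Q$.

Couple $S$ with $Z'\sim\nu$ by rounding with probability $1-\eta$, and independently otherwise. Both variables lie in an interval that does not depend on $\kappa$ or $\eta$. Hence $\mathbb E\,\Phi(S,Z')\le O(\eta)+o(1)$, which is below $1/2$ for small $\eta$ and then large $\kappa$. With $\kappa$ fixed, mix a sufficiently small multiple of the uniform distribution into $Q$. This gives full support, preserves $t$-wise uniformity, and keeps the expectation below 1. ∎

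A second construction uses only noisy XOR, at the cost of a higher order. It makes the margin a function of the syndrome of a Hamming code.

**Lemma IV.4:** Let $\nu$ be a probability law of bounded support with mean zero, and let $\Phi$ be a gauge. For some $D$, a law $\Phi$-close to $\nu$ has an encoding of order $D$ from noisy XOR on $\kappa=2D+1$ bits.

*Proof:* For $r\ge2$, average the quantile function of $\nu$ over each of $2^r$ equal intervals, and list the averages as a function $g$ on $\mathbb F_2^r$. It has mean zero. By bounded convergence, its law can be coupled with $\nu$ so that $\mathbb E\,\Phi\le1/2$ when $r$ is large.

Index the $\kappa=2^r-1$ bits by the non-zero vectors $j\in\mathbb F_2^r$. Put $\operatorname{syn}(b)=\sum_{j:b_j=-1}j$. For $a\ne0$, the set $J_a=\{j\ne0:a\cdot j=0\}$ has odd size $D=2^{r-1}-1$. The character $(-1)^{a\cdot\operatorname{syn}(b)}$ is the product of the bits outside $J_a$. Since $\hat g(0)=0$, the Fourier expansion of $g$ gives

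$$\sum_{a\ne0}\hat g(a)\prod_{j\in J_a}b_j=g(\operatorname{syn}(b))\prod_jb_j. \tag{1}$$

None of these characters is constant or equal to the full product, so the syndrome is uniform conditional on $\prod_jb_j=1$. For small noise rate, the law of (1) is therefore $\Phi$-close to $\nu$.

Use one coordinate for each $D$-element set $I\subseteq\{1,\dots,n\}$. With $M=1+\max|g|$, put

$$c(C)=\frac1M\sum_{a\ne0}\hat g(a)\Big(\prod_{j\in J_a}\zeta_j\Big)\mathbf e_{\{i_j:\,j\in J_a\}},\qquad (w_\omega)_I=M\prod_{i\in I}\omega_i .$$

The sets $J_a$ are distinct, so Parseval's identity gives $\|c(C)\|\le1$. Also $\|w_\omega\|\le Mn^{D/2}$, and the inner product equals (1). Property 1 holds because $D$ is odd. ∎

## V. Lower Bounds for Linear Function Classes

We apply the encodings to the maximising measure of Lemma III.3.

**Theorem V.1:** Assume Hypothesis III.5. For every $\mu$ of bounded support,

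$$e_s(\mu)\ge\tfrac12H_1(\mu)\quad\text{if }s<3,\qquad e_s(\mu)\ge\tfrac12H_3(\mu)\quad\text{if }s<4.$$

*Proof:* Let $(k,t)$ be $(1,2)$ in the first case and $(3,3)$ in the second. We may assume $H_k(\mu)>0$. Fix a gauge $\Phi$ and a dyadic rational $0<h<H_k(\mu)$. By Lemma III.3 we can write $\mu=h\nu+(1-h)\pi$ with probability laws $\nu$ and $\pi$, where the odd moments of $\nu$ of order at most $t$ vanish.

Replace $\nu$ by the law from Lemma IV.3, and $\pi$ by a $\Phi$-close law with finitely many dyadic atoms and weights. Mixing the two couplings shows that every $P_\omega$ lies in $\mathcal P(\mu,\Phi,\rho)$. Lemma IV.2, with $D=1$, rules out any constant error guarantee below $h/2$. Let $h$ tend to $H_k(\mu)$. ∎

The XOR case alone gives the optimality of the soft margin at the sample sizes $\rho^{2+o(1)}$ relevant to [21]. It also gives a barrier at every odd exponent.

**Theorem V.2:** Assume only the XOR case of Hypothesis III.5.

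1. For every $\mu$ of bounded support, gauge $\Phi$ and $\epsilon>0$, there is $s>2$ such that no efficient learner using $\rho^s$ examples has error at most $H_1(\mu)/2-\epsilon$ throughout $\mathcal P(\mu,\Phi,\rho)$ for all large $\rho$.
2. For every odd $k\ge3$ there is a finitely supported $\mu_k$ with $H_k(\mu_k)=0$ and $e_s(\mu_k)=1/2$ for all $s<k$.

*Proof:* For part 1, repeat the previous proof with Lemma IV.4. Here $t+1=2D+1$, so any $s$ with $2<s<2+1/D$ will do.

For part 2, let $\mu_k$ be the law of $\sum_{j=1}^kb_j$ when $b$ is uniform subject to $\prod_jb_j=1$. Its $(k+1)/2$ atoms are odd and congruent modulo 4, so their squares are distinct. By interpolation, some polynomial $z\,\tilde q(z^2)$ of degree at most $k$ equals 1 at every atom. Hence $H_k(\mu_k)=0$.

The map $c$ of Lemma IV.3, with $\kappa=k$ and $w_\omega=\sqrt k\,\omega$, is an encoding of order 1 from noisy XOR. For any gauge, the encoded law is close to $\mu_k$ when the noise rate is small. Apply Lemma IV.2 with $h=1$ and $t=k-1$. ∎

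There is also an unconditional version for statistical query algorithms. Such an algorithm sees $P$ only through expectations of functions $\psi(x,y)\in[-1,1]$, each reported to within a given tolerance, and then outputs a classifier.

**Proposition V.3:** Let $\mu$ have bounded support, let $\Phi$ be a gauge, and let $\epsilon>0$. For large $\rho$, an algorithm making polynomially many queries in $\rho$, of tolerance $\rho^{-s}$, cannot guarantee error $H_1(\mu)/2-\epsilon$ on $\mathcal P(\mu,\Phi,\rho)$ if $s<3$. It cannot guarantee error $H_3(\mu)/2-\epsilon$ if $s<4$.

*Proof:* Use the distributions of Theorem V.1. Relative to a uniform clause, a planted clause has density

$$1+\sum_{|J|>t}r_J\prod_{j\in J}\zeta_j\omega_{i_j},\qquad |r_J|\le1 .$$

For a fixed query, $F(\omega)=\mathbb E_{P_\omega}\psi-\mathbb E_{P_0}\psi$ is thus a polynomial whose monomials have degrees between $t+1$ and $\kappa$. A clause contains a given set $I$ of indices with probability at most $(\kappa/n)^{|I|}$, and this bounds the corresponding coefficient. Hence

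$$\|F\|_2^2\le\sum_{i=t+1}^\kappa\binom ni(\kappa/n)^{2i}=O(\rho^{-2(t+1)}).$$

The hypercontractive inequality $\|F\|_r\le(r-1)^{\kappa/2}\|F\|_2$ for $r\ge2$ [18, Theorem 9.21] shows that $\Pr_\omega(|F|>\rho^{-s})=O(\rho^{-r(t+1-s)})$ for each fixed $r$.

Fix the algorithm's random choices and answer its queries according to $P_0$. Count the error of its output as one more query. Taking $r$ large, all these answers are valid for all but $o(1)$ of the assignments $\omega$. By Lemma IV.2, the average error is at least $h/2-o(1)$. ∎

## VI. Algorithmics

### A. Further background results

Throughout, $\sigma_i$ and $\sigma_i'$ are independent uniform signs. The Rademacher complexity of a set $\mathcal C\subseteq\mathbb R^N$ is

$$\mathcal R(\mathcal C)=\frac1N\,\mathbb E\sup_{c\in\mathcal C}\sum_i\sigma_ic_i .$$

We will use the following standard facts.

**Lemma VI.1:**

1. For symmetric matrices $A_i$ of order $M$ and $\theta>0$,
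$$\mathbb E\,\lambda_{\max}\Big(\sum_i\sigma_iA_i-\frac\theta2\sum_iA_i^2\Big)\le\frac{\ln M}\theta .$$
2. If the $M_1\times M_2$ matrices $G_i$ satisfy $\sum_iG_iG_i^\top\preceq vI$ and $\sum_iG_i^\top G_i\preceq vI$, then
$$\mathbb E\Big\|\sum_i\sigma_iG_i\Big\|^2\le2v\,(1+\ln(M_1+M_2)).$$
3. For any bounded set of matrices $\Gamma$,
$$\mathbb E\sup_\Gamma\sum_{i\ne l}\sigma_i\sigma_l\Gamma_{il}\le4\,\mathbb E\sup_\Gamma\sum_{i,l}\sigma_i\sigma_l'\Gamma_{il}.$$

*Proof:* Tropp [22] shows that $\mathbb E\operatorname{tr}e^{H+\sigma A}\le\operatorname{tr}e^{H+A^2/2}$ for fixed symmetric $H$ and $A$. Iterating gives $\mathbb E\operatorname{tr}\exp(\theta\sum\sigma_iA_i-\frac{\theta^2}2\sum A_i^2)\le M$, and Jensen's inequality gives part 1. Part 2 follows by integrating the tail bound $\Pr(\|\sum\sigma_iG_i\|\ge x)\le(M_1+M_2)e^{-x^2/(2v)}$ from the same paper.

For part 3, let $J$ be a uniformly random set of indices. The sum on the left is four times the average over $J$ of the sum over $i\in J$, $l\notin J$. Move the average outside the supremum and replace $\sigma_l$ by $\sigma_l'$ for $l\notin J$. The remaining terms of the full sum have conditional mean zero, so adding them cannot decrease the expected supremum. ∎

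### B. A relaxation for powers of the margin

Fix inputs $x_1,\dots,x_N$ in the unit ball, an odd number $k=2j+1\ge3$, and $1\le T\le\rho$. Call $w$ *admissible* if $\|w\|\le\rho$ and $|\langle w,x_i\rangle|\le T$ for all $i$. We seek a tractable convex set of small Rademacher complexity that contains $(\langle w,x_i\rangle^k)_{i\le N}$ for every admissible $w$.

The first step is a change of coordinates.

**Lemma VI.2:** Let $\phi_1,\dots,\phi_N$ lie in the unit ball of an inner product space, and let $n>0$. From their Gram matrix one can compute $v_1,\dots,v_N\in\mathbb R^{N+1}$ with

$$\sum_iv_iv_i^\top\preceq NI,\qquad\|v_i\|^2\le n,$$

and with the following property. Whenever $\|w\|^2\le n$ and $|\langle w,\phi_i\rangle|\le1$ for all $i$, some unit vector $\beta$ satisfies $\langle\beta,v_i\rangle=\langle w,\phi_i\rangle/\sqrt2$ for all $i$.

*Proof:* Project $w$ onto the span of the $\phi_i$, and identify this span with a subspace of $\mathbb R^N$. Put $\Sigma=N^{-1}\sum_i\phi_i\phi_i^\top+n^{-1}I$ and $v_i=(\Sigma^{-1/2}\phi_i,0)$. The two bounds follow from $\Sigma\succeq N^{-1}\sum_i\phi_i\phi_i^\top$ and $\Sigma\succeq n^{-1}I$. As $w^\top\Sigma w\le2$, the vector $\Sigma^{1/2}w/\sqrt2$ can be completed to a unit vector using the last coordinate. ∎

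If $K$ is the original Gram matrix, the new one is $NK(K+\Delta^2I)^{-1}$ with $\Delta^2=N/n$. It is thus formed from the same diagonal shift that implements the 2-norm soft margin in [21].

Put $n_1=(\rho/T)^2$ and $n_2=n_1^j$. Apply the lemma to the $x_i$ with parameter $n_1$, obtaining vectors $u_i$. Apply it to the tensor powers $x_i^{\otimes j}$ with parameter $n_2$, obtaining vectors $v_i$. Only the inner products $\langle x_i,x_l\rangle$ are needed.

For variables $\alpha,\beta\in\mathbb R^{N+1}$, define linear forms $a_i=\langle\alpha,u_i\rangle$ and $b_i=\langle\beta,v_i\rangle$. If $w$ is admissible, the lemma applied to $w/T$ and $(w/T)^{\otimes j}$ provides unit vectors $\alpha,\beta$ with

$$\langle w,x_i\rangle^k=2^{3/2}T^ka_ib_i^2,\qquad b_i^2\le1. \tag{2}$$

**Definition VI.3:** Let $p$ be an integer with $1\le p\le n_1$. A linear functional $\tilde{\mathbb E}$ on polynomials in $(\alpha,\beta)$ of degree at most $4p+4$ is *feasible* if $\tilde{\mathbb E}1=1$ and

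$$\tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}\,(1-b_i^2)f^2\ge0,\qquad \tilde{\mathbb E}\,(\|\alpha\|^2-1)f=\tilde{\mathbb E}\,(\|\beta\|^2-1)f=0$$

for all $i$ and all polynomials $f$ that respect the degree limit. Let

$$\mathcal C_k=\Big\{\big(2^{3/2}T^k\,\tilde{\mathbb E}\,a_ib_i^2\big)_{i\le N}:\ \tilde{\mathbb E}\text{ feasible}\Big\}.$$

The conditions define a semidefinite programme of size $N^{O(p)}$, whose variables all lie in $[-1,1]$. The set $\mathcal C_k$ is compact and convex, and the substitution $\alpha\mapsto-\alpha$ shows that it is symmetric. By (2) it contains the required vectors. The choice $p=1$ gives polynomial time.

**Theorem VI.4:** For arbitrary inputs in the unit ball, with $L=1+2\ln(N+2)$,

$$\mathcal R(\mathcal C_k)^2\le\frac{544\,L\,(T\rho)^k}{N\sqrt p}.$$

We will need no operator norm bound on the main variance matrix below. Instead we evaluate it against $\tilde{\mathbb E}$, where the constraints $b_i^2\le1$ control it. This is why no regularity of the inputs is required.

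*Proof:* Define

$$\Psi(\sigma)=\sup_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\,\Big\|\sum_i\sigma_ib_i^2u_i\Big\|^2,\qquad\bar\Psi=\mathbb E\,\Psi(\sigma),$$

where suprema are over feasible functionals. We have $\sum_i\sigma_ia_ib_i^2=\langle\alpha,\sum_i\sigma_ib_i^2u_i\rangle$. The Cauchy–Schwarz inequality holds for $\tilde{\mathbb E}$, since it is non-negative on squares. Hence

$$\mathcal R(\mathcal C_k)^2\le8T^{2k}\,\bar\Psi/N^2. \tag{3}$$

*Decoupling.* Expand the squared norm in $\Psi$. The diagonal terms total at most $n_1N$, because $\tilde{\mathbb E}b_i^4\le\tilde{\mathbb E}b_i^2\le1$. Put

$$V_i=v_iv_i^\top,\qquad B_i=\sum_l\sigma_l'\langle u_i,u_l\rangle V_l .$$

Part 3 of Lemma VI.1 gives

$$\bar\Psi\le n_1N+4\,\mathbb E\sup_{\tilde{\mathbb E}}\sum_i\sigma_i\,\tilde{\mathbb E}\big[b_i^2\,\beta^\top B_i\beta\big]. \tag{4}$$

*The signs $\sigma$.* Fix $\sigma'$. For a symmetric matrix $A$ of order $N+1$, let $\bar A$ be the average of the $p$ operators on $(\mathbb R^{N+1})^{\otimes p}$ that apply $A$ to one factor. Modulo the relation $\|\beta\|^2=1$,

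$$\langle\beta^{\otimes p},\bar A\beta^{\otimes p}\rangle=\beta^\top A\beta,\qquad \langle\beta^{\otimes p},\bar A^2\beta^{\otimes p}\rangle=\Big(1-\frac1p\Big)(\beta^\top A\beta)^2+\frac1p\|A\beta\|^2. \tag{5}$$

Let $A_i=\bar V_i\otimes\bar B_i$ and $W=\tilde{\mathbb E}\,(\beta\beta^\top)^{\otimes2p}$. The matrix $W$ is positive semidefinite with trace 1. By (5), the sum in (4) equals $\operatorname{tr}(W\sum_i\sigma_iA_i)$. For any $\theta>0$ it is therefore at most

$$\lambda_{\max}\Big(\sum_i\sigma_iA_i-\frac\theta2\sum_iA_i^2\Big)+\frac\theta2\sum_i\operatorname{tr}(WA_i^2). \tag{6}$$

The first term does not depend on $\tilde{\mathbb E}$. The matrices have order $(N+1)^{2p}$, so by part 1 of Lemma VI.1 its expectation is at most $pL/\theta$.

For the second term, (5) gives

$$\operatorname{tr}(WA_i^2)=\tilde{\mathbb E}\Big[\Big(\big(1-\tfrac1p\big)b_i^4+\tfrac1p\|v_i\|^2b_i^2\Big)F_i\Big],\qquad F_i=\big(1-\tfrac1p\big)(\beta^\top B_i\beta)^2+\tfrac1p\|B_i\beta\|^2 .$$

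Now $F_i$ is a sum of squares of degree at most 4, so feasibility gives $\tilde{\mathbb E}\,b_i^4F_i\le\tilde{\mathbb E}\,b_i^2F_i\le\tilde{\mathbb E}F_i$. Since $p\le n_1\le n_2$,

$$\operatorname{tr}(WA_i^2)\le\frac{2n_2}p\,\tilde{\mathbb E}F_i. \tag{7}$$

*The signs $\sigma'$.* We bound the two parts of $\sum_i\tilde{\mathbb E}F_i$ using $\sum_iu_iu_i^\top\preceq NI$. First, $\beta^\top B_i\beta=\langle u_i,\sum_l\sigma_l'b_l^2u_l\rangle$, and so

$$\sum_i\tilde{\mathbb E}\,(\beta^\top B_i\beta)^2\le N\,\Psi(\sigma'). \tag{8}$$

Second, let $G=\sum_l\sigma_l'G_l$, where $G_l=u_l\otimes V_l$ is an $(N+1)^2\times(N+1)$ matrix. Then $B_i=(u_i^\top\otimes I)G$, so that $\sum_iB_i^2\preceq N\,G^\top G$ and

$$\sum_i\tilde{\mathbb E}\,\|B_i\beta\|^2\le N\|G\|^2. \tag{9}$$

We have $G_l^\top G_l\preceq n_1n_2V_l$ and $G_lG_l^\top\preceq n_1n_2\,I\otimes V_l$. As $\sum_lV_l\preceq NI$, part 2 of Lemma VI.1 gives

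$$\mathbb E\|G\|^2\le2n_1n_2NL. \tag{10}$$

*Conclusion.* Substituting (6)–(10) into (4),

$$\bar\Psi\le n_1N+\frac{4pL}\theta+\frac{4\theta n_2N}p\Big(\bar\Psi+\frac{2n_1n_2NL}p\Big).$$

Let $J=n_2\sqrt{n_1/p}=(\rho/T)^k/\sqrt p$, and note that $J\ge n_2\ge n_1$. Choosing $\theta=p/(8NJ)$ gives

$$\bar\Psi\le JNL+32JNL+\tfrac12\bar\Psi+JNL .$$

Since $\bar\Psi$ is finite, $\bar\Psi\le68JNL$. The result follows from (3). ∎

### C. The learning algorithm

The set $\mathcal C_k$ depends on the inputs, so we include the test input among them. Suppose that a compact set $\mathcal C\subseteq\mathbb R^N$ is associated with each sequence of $N=m+1$ inputs. Given $m$ examples and a test input, proceed as follows.

1. Insert the test input at a uniformly random position $i_0$, and form $\mathcal C$.
2. Set $\sigma_{i_0}=1$ and choose the other $\sigma_i$ uniformly and independently.
3. With $\ell_i(c)=\frac12(1-y_ic_i)_+$, find $\hat c\in\mathcal C$ that minimises $\sum_{i:\sigma_i=-1}\ell_i(c)$ to within $1/2$. This step is not told $i_0$.
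4. Predict $\operatorname{sign}(\hat c_{i_0}-\vartheta)$, where $\vartheta$ is uniform on $[-1,1]$.

The random threshold is the device of [15].

**Lemma VI.5:** Suppose that $\mathcal R(\mathcal C)\le\delta$ for all input sequences. Let $f$ be a function with $(f(x_i))_{i\le N}\in\mathcal C$ except with probability $\eta$. Then the procedure has error at most

$$\tfrac12\,\mathbb E\,(1-yf(x))_++\delta+\eta+1/N .$$

*Proof:* The $N$ labelled examples are independent of $(i_0,\sigma)$. Condition on them, and suppose that $c^*=(f(x_i))_i$ lies in $\mathcal C$. Step 4 errs with probability at most $\ell_{i_0}(\hat c)$. Each pair $(i_0,\sigma)$ with $\sigma_{i_0}=1$ has probability $2^{1-N}/N$. The conditional error is therefore at most $\frac2N\mathbb E\sum_{i:\sigma_i=1}\ell_i(\hat c)$, where now all the signs are uniform. By the choice of $\hat c$,

$$\sum_{i:\sigma_i=1}\ell_i(\hat c)\le\sum_{i:\sigma_i=-1}\ell_i(c^*)+\frac12+\sup_{c\in\mathcal C}\sum_i\sigma_i\ell_i(c).$$

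Each $\ell_i$ is a $\frac12$-Lipschitz function of $c_i$. By the contraction lemma [20, Lemma 26.9], the expected supremum is at most $N\delta/2$. The conditional error is thus at most $N^{-1}\sum_i\ell_i(c^*)+1/N+\delta$. Average over the examples, bounding the error by 1 when $c^*\notin\mathcal C$. ∎

Let $\mathcal C_1=\{(\langle w,x_i\rangle)_i:\|w\|\le\rho\}$. The Cauchy–Schwarz inequality gives $\mathcal R(\mathcal C_1)\le\rho/\sqrt N$. With $\mathcal C=B\,\mathcal C_1$, step 3 is the 1-norm soft margin algorithm in its norm-constrained form. For all $|a|\le B$ and $\|w\|\le\rho$, its error is at most

$$\tfrac12\,\mathbb E\,(1-aZ)_++B\rho/\sqrt N+1/N. \tag{11}$$

Adding the higher powers gives our upper bound.

**Theorem VI.6:** Let $k\ge3$ be odd, let $B\ge1$ and $1\le T\le\rho$, and let $1\le p\le(\rho/T)^2$ be an integer. Put $N=m+1$ and $L=1+2\ln(N+2)$. There is a learner using $m$ examples, with running time $N^{O(p)}\operatorname{poly}(d,\rho)$ for fixed $k$ and $B$, that has the following guarantee. For every $P$, every $\|w\|\le\rho$, and every odd polynomial $q$ of degree at most $k$ with coefficients in $[-B,B]$, its error is at most

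$$\frac12\,\mathbb E\,(1-q(Z))_+ +16kB\sqrt{\frac{L\,(T\rho)^k}{N\sqrt p}}+N\Pr(|Z|>T),\qquad Z=y\langle w,x\rangle .$$

*Proof:* Take $\mathcal C=B(\mathcal C_1+\mathcal C_3+\dots+\mathcal C_k)$ and $f(x)=q(\langle w,x\rangle)$. Since $q$ is odd, $yf(x)=q(Z)$. Each summand is convex and symmetric, so $(f(x_i))_i\in\mathcal C$ whenever $w$ is admissible. This fails with probability at most $N\Pr(|Z|>T)$.

Rademacher complexity is additive over sums of sets. There are $(k+1)/2\le2k/3$ summands, each obeying the bound of Theorem VI.4 for $\mathcal C_k$. For $\mathcal C_1$ this uses $\sqrt p\le\rho$. As $\frac23\sqrt{544}<15.6$, the constant 16 also absorbs the term $1/N$ of Lemma VI.5. Step 3 is a bounded semidefinite programme of size $N^{O(p)}$. ∎

## VII. The Optimal Error

We can now combine the two sides.

**Theorem VII.1:** Let $\mu$ have bounded support.

1. If $s<2$, then $e_s(\mu)=1/2$.
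2. If $k$ is odd and $s>\max\{k,2\}$, then $e_s(\mu)\le H_k(\mu)/2$.
3. Under Hypothesis III.5,
$$e_s(\mu)=\tfrac12H_1(\mu)\quad\text{for }2<s<3,\qquad e_s(\mu)=\tfrac12H_3(\mu)\quad\text{for }3<s<4 .$$

*Proof:* For part 1, let $n=\lfloor\rho^2/T_0^2\rfloor$ and choose $\omega\in\{-1,1\}^n$ uniformly. Generate examples by drawing a uniform index $i$, a uniform label $y$ and $z\sim\mu$, and setting $x=yz\omega_i\mathbf e_i/T_0$. The vector $T_0\omega$ has margin distribution $\mu$. With probability $1-o(1)$ the test index does not occur in the training set. The test label is then independent of everything the learner sees.

For part 2, fix $\epsilon>0$. Choose $q$ such that $\ell(z)=\frac12(1-q(z))_+$ has $\int\ell\,d\mu\le H_k(\mu)/2+\epsilon$, and use the gauge

$$\Phi(z,z')=|\ell(z)-\ell(z')|/\epsilon+e^{|z-z'|}-1 .$$

If the law of $Z$ is $\Phi$-close to $\mu$, then $\mathbb E\,\ell(Z)\le H_k(\mu)/2+2\epsilon$. Markov's inequality also gives $\Pr(|Z|>T)\le N^{-2}$ for $T=T_0+\ln(2N^2)$. Take $m=\lfloor\rho^s\rfloor$. Apply (11) if $k=1$, and Theorem VI.6 with $p=1$ otherwise. The remaining terms tend to zero.

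Part 3 follows from part 2 and Theorem V.1. ∎

By Lemma III.3, the error drops strictly at $s=3$ unless the maximising tail of $\mu$ has third moment zero. Whenever it drops, the next result identifies the exponent of the time needed to improve on the soft margin with fewer examples.

**Theorem VII.2:** Let $\mu$ have bounded support, and let $2<s<3$, $c>0$ and $\epsilon>0$. Consider learners using $\rho^s$ examples and time $\exp(\rho^c)\operatorname{poly}(d)$ on $\mathcal P(\mu,\Phi,\rho)$, as $\rho\to\infty$.

1. If $c>6-2s$, then for some gauge $\Phi$ such a learner has error at most $H_3(\mu)/2+\epsilon$.
2. If $c<6-2s$ and the strong form of Hypothesis III.5 holds, then for no gauge does such a learner guarantee error $H_1(\mu)/2-\epsilon$.

*Proof:* For part 1, argue as above with $k=3$ and $p=\lfloor\rho^{c'}\rfloor$, where $6-2s<c'<\min\{c,2\}$. For large $\rho$ we have $p\le(\rho/T)^2$ and $N^{O(p)}\le\exp(\rho^c)$. The quantity under the square root in Theorem VI.6 is $\tilde O(\rho^{3-s-c'/2})$, which tends to zero.

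For part 2, the reduction of Theorem V.1 uses $O(n^{s/2})$ clauses and time $\exp(O(n^{c/2}))$. Since $c/2<3-s$, this contradicts the strong form with $a$ slightly larger than $s/2$. ∎

We finish by returning to bounds of the form studied in [21]. Call a continuous function $\ell:\mathbb R\to[0,\infty)$ *attainable with exponent $s$* if an efficient learner using $\rho^s$ examples has error at most $\mathbb E\,\ell(y\langle w,x\rangle)+o(1)$, uniformly over all $P$ and all $\|w\|\le\rho$. Say that $\ell$ *dominates a hinge* if there is $a\in\mathbb R$ with $\ell(z)\ge\frac12(1-az)_+$ for all $z$.

**Corollary VII.3:**

1. Under Hypothesis III.5, for each $2<s<3$, a loss is attainable with exponent $s$ if and only if it dominates a hinge.
2. Under the XOR case alone, a loss is attainable with every exponent $s>2$ if and only if it dominates a hinge.
3. Unconditionally, the loss $\ell(z)=\frac12(1-z^3)_++(e^{|z|}-e)_+$ dominates no hinge, and is attainable with every exponent $s>3$.

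*Proof:* In parts 1 and 2, sufficiency follows from (11).

For necessity, let $\nu$ be a finitely supported law with mean zero, so that $H_1(\nu)=1$. Apply Theorem V.1 or Theorem V.2 with the gauge $|\ell(z)-\ell(z')|/\epsilon$, and let $\epsilon\to0$. This gives $\int\ell\,d\nu\ge1/2$. Taking $\nu$ supported on $\{0\}$, and then on $\{-u,v\}$ with $u,v>0$, we obtain

$$\ell(0)\ge\frac12,\qquad\frac{1-2\ell(v)}v\le\frac{2\ell(-u)-1}u .$$

Choose $a$ between the supremum of the left side and the infimum of the right side. Then $2\ell(z)\ge1-az$ for all $z$, and $\ell\ge0$ completes the argument.

In part 3, we have $\ell(0)=1/2$ and $\ell'(0)=0$, so a dominated hinge must have $a=0$. This is excluded by $\ell(1)=0$. For attainability we may assume $\mathbb E\,\ell(Z)\le1$. Then $\mathbb E\,e^{|Z|}\le4$, and Theorem VI.6 applies with $q(z)=z^3$, $p=1$ and $T=\ln(4N^2)$. ∎

As an illustration, write $\xi=(1-z)_+$ and consider the loss $\min\{\xi,1\}+\lambda\xi^2$. It counts margin errors and retains a fraction $\lambda$ of the squared slack. Under Hypothesis III.5, it is attainable with an exponent between 2 and 3 exactly when $1+\lambda\xi^2\ge\xi/2$ for all $\xi\ge1$, that is, when $\lambda\ge1/16$.

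## VIII. Conclusions

If noisy planted CSPs are hard, the optimised 1-norm of the slack variables is the best guarantee that an efficient learner can derive from a bounded margin distribution, at every sample exponent strictly between 2 and 3. Beyond $(R/\gamma)^3$ examples the third moment of the margins becomes usable. The resulting guarantee is then the best possible until the exponent reaches 4.

The results have some restrictions. The lower bounds for general efficient learners are conditional, and they allow an arbitrarily small perturbation of the margin distribution. The new algorithm needs control of large margins of both signs. It solves a semidefinite programme for each prediction, and does not return a linear classifier.

We have not determined the optimal error at $s=2$ and $s=3$, or for general $\mu$ when $s\ge4$. It is natural to ask whether $H_3(\mu)/2$ remains optimal up to exponent 5. Our construction does not settle this, because 4-wise uniformity constrains the kurtosis of the margins, which a change of scale cannot adjust.
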